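\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\alg}{\mathtt{CoStride}}
\newcommand{\filter}{\mathtt{Filter}}
\newcommand{\measure}{\mathtt{Measure}}
\newcommand{\prune}{\mathtt{Prune}}
\allowdisplaybreaks

\title{Collaborative Pure Exploration in Kernel Bandit:\\ The Cost of Many Tasks and Few Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Collaborative Pure Exploration in Kernel Bandit (CoPE-KB), $V$ agents with $n$ arms each share a kernelized reward model, and every agent must find its best arm. The algorithm of Du et al.\ (2023) takes $O(L)$ communication rounds and $O(\rho^*L\log(nVL/\delta))$ samples in total, plus a rounding cost. Here $\rho^*$ is the hardness of the instance and $L$ is the logarithm of the inverse minimum gap. We show that $O(L)$ rounds suffice for $O(\rho^*\log L\cdot(\log n\log V+\log(L/\delta)))$ samples, with no rounding cost. With $O(KL)$ rounds, the factor $\log L$ falls to $1+\log L/\log K$. We also prove two lower bounds. The product $\log n\log V$ is necessary even with unlimited communication. The trade-off in $K$ is optimal for $K\ge\log L$, and optimal up to a factor $\log\log L$ for smaller $K$.
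\end{abstract}

\section{Introduction}

In pure exploration \citep{even2006,kaufmann2016}, a learner samples arms in order to find the one with the largest expected reward. Its collaborative version \citep{hillel2013,tao2019} spreads the sampling over agents who may talk only a few times. \citet{du2023} introduced the CoPE-KB model, in which the agents have different tasks linked by a kernel. Their main theorem states that the algorithm $\mathtt{CoKernelFC}$ solves all $V$ tasks with probability $1-\delta$, using $O(L)$ rounds and
\begin{equation}\label{eq:old}
O\Big(\frac{\rho^*}{V}\,L\,\log\frac{nVL}{\delta}+\frac{\tilde d}{V}\,L\Big)
\end{equation}
samples per agent. Here $L=\log(4/\dmin)$, $\dmin$ is the minimum reward gap, $\tilde d$ is an effective dimension, and $\rho^*$ is the cost of the best allocation for an oracle that knows the gaps.

The factor $L$ in Eq.~\eqref{eq:old} arises because elimination certifies the $L$ scales of gaps one at a time, and may pay the full oracle cost at each. To avoid it, one must pass several scales without certifying them. This is delicate when tasks share a budget. A task whose best arm has not yet been noticed can look much harder than it is, and can draw samples away from the other tasks. We show that this obstacle is real, and we determine its cost.

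Our contributions are the following.
\begin{itemize}
\item We design an algorithm $\alg$ with a parameter $K\geq 2$. It takes $O(KL)$ rounds and
\[
O\Big(\frac{\rho^*}{V}\Big(1+\frac{\log L}{\log K}\Big)\Big(\log n\log (2V)+\log\frac{L}{\delta}\Big)\Big)
\]
samples per agent, and never exceeds the first term of Eq.~\eqref{eq:old} by more than a constant factor. For $K=2$ and a fixed number of agents, it replaces the factor $\log\dmin^{-1}$ by $\log\log\dmin^{-1}$ at the same order of communication.
\item We prove that $\Omega(\rho^*\log n\log V)$ samples are needed in total, whatever the communication, for all $V$ up to $2^{n^{1/3}}$. Thus the worst-case overhead over the oracle is $\Theta(\log n\log V)$, and not the $\log(nV)$ that a union bound suggests.
\item We prove that $KL$ rounds force an overhead of order $1+\log L/\log(K\log L)$, already for two agents. In particular, no algorithm with $O(L)$ rounds can remove the gap-dependent factor entirely.
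\end{itemize}
All proofs are in the appendix.

\section{Related Work}

\textbf{Collaborative and Batched Pure Exploration.}
\citet{hillel2013} and \citet{tao2019} study rounds and speedup when all agents face one unstructured task. The closest work to ours is \citet{du2023}, whose model and hardness measure we adopt. \citet{reda2022} treat agents with linearly mixed rewards, and their bound also carries a factor $L$. \citet{jin2025} lower the number of batches on favorable linear instances, at the price of a factor $L^2$ in samples. \citet{tuynman2025} bound the batch complexity of general pure exploration. Their lower bound and that of \citet{tao2019} show that roughly $L/\log L$ rounds are needed for a polylogarithmic overhead. Our trade-off concerns the regime of more than $L$ rounds.

\textbf{Linear and Kernel Bandits.}
The hardness $\rho^*$ and elimination by min-max designs come from \citet{soare2014} and \citet{fiez2019}. \citet{camilleri2021} extend them to kernels and avoid rounding by a robust estimator, which needs the raw samples. For one combinatorial task with $n$ answers, \citet{chen2017} obtain $O(\rho^*\log\delta^{-1}+\rho^*L\log(nL))$ expected samples and show that $\rho^*\log n$ can be necessary. \citet{katz2020} replace $\rho^*\log n$ by a Gaussian width, which is smaller on some instances, but their bound retains the factor $L$ in general. \citet{jedra2020} attain the optimal rate as $\delta\to0$, and \citet{maiti2026} study the value of adaptivity for $\varepsilon$-best arm identification. These works concern one task. Treating our problem as one task with $n^V$ answers would turn $\log n$ into $V\log n$.

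\section{Collaborative Pure Exploration in Kernel Bandit (CoPE-KB)}

We recall the model of \citet{du2023}. Throughout, $\log$ has base $2$, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

\textbf{Agents and Rewards.}
Agent $v\in[V]$ owns a set $\cX_v$ of between $2$ and $n$ arms, and $\cX$ is the disjoint union of these sets. A known kernel $k$ on $\cX$ has feature map $\phi$. It may be the product of a task kernel and an arm kernel, but we do not need this. Arms of one agent with identical features are merged. A pull of $x$ returns $F(x)=\phi(x)^\top\theta^*$ plus independent, zero-mean, $1$-sub-Gaussian noise. We assume $|F(x)|\le1$. \citet{du2023} do not state this normalization, although a bound on the gaps is implicit in their treatment of the first round.

Each $\cX_v$ has a unique best arm $x_{v,*}$. For $x\in\cX_v$, let $\Delta(x):=F(x_{v,*})-F(x)$. Let $\dmin$ be the least positive gap, and let $L:=\log(4/\dmin)\ge1$.

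\textbf{Communication and Objective.}
In a communication round, each agent broadcasts $O(n)$ numbers. Between rounds, it may sample its own arms adaptively. The agents must output every $x_{v,*}$ with probability at least $1-\delta$. The per-agent sample complexity $S$ is the total number of pulls divided by $V$.

\textbf{Hardness.}
Fix a regularization parameter $\xi>0$. For a distribution $\lambda$ on $\cX$, called a design, let
\[
A(\lambda):=\xi I+\sum_{x\in\cX}\lambda_x\phi(x)\phi(x)^\top,\qquad d_\lambda(x,y):=\|\phi(x)-\phi(y)\|_{A(\lambda)^{-1}}.
\]
The hardness, and the design value of candidate sets $\cB=(\cB_v)_{v\in[V]}$ with $\cB_v\subseteq\cX_v$, are
\[
\rho^*=\rho^*(\xi):=\min_\lambda\max_{v,\ x\in\cX_v\setminus\{x_{v,*}\}}\frac{d_\lambda(x_{v,*},x)^2}{\Delta(x)^2},
\qquad
\omega(\cB):=\min_\lambda\max_{v,\ x,y\in\cB_v}d_\lambda(x,y)^2 .
\]
Let $\lambda^*$ and $\lambda(\cB)$ be the minimizers. We write $\omega_1$ and $\lambda_1$ for $\omega(\cB)$ and $\lambda(\cB)$ when $\cB_v=\cX_v$ for all $v$.

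\section{Fixed-Confidence CoPE-KB}

\subsection{Algorithm $\alg$}

\begin{algorithm}[t]
\caption{$\alg$ (all agents keep the same state)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\delta$, $\xi$, and $K\in\{2,3,\dots\}\cup\{\infty\}$. Let $\eta:=2^{-57}$.
\STATE \textbf{Initialization:} $\cB_v\leftarrow\cX_v$ for all $v$, $\epsilon\leftarrow2$, $\rho\leftarrow\omega_1/16$, $j\leftarrow0$
\FOR{stage $s=1,2,\dots$, returning $\cB$ at the first moment when all $|\cB_v|\le1$}
\STATE $\delta_s\leftarrow\delta/(8s^2)$
\STATE $\prune(\lambda_1,4\rho,\frac\eta4\sqrt{\omega_1/\rho})$ \label{line:guard}
\STATE \textbf{if} $j\log(nV/\delta_s)<\Gamma(\delta_s)$ \textbf{then} $m\leftarrow1$ \label{line:plain}
\STATE \textbf{else} $m\leftarrow\min\{Kj,\bar m\}$ and $\cB\leftarrow\filter(\cB,\rho,m,\delta_s)$
\STATE $\epsilon'\leftarrow2^{-m}\epsilon$
\STATE \textbf{if} $\omega(\cB)\le4\rho\epsilon'^2$ \textbf{then} $\prune(\lambda(\cB),\rho,\epsilon'/2)$, $\epsilon\leftarrow\epsilon'$, $j\leftarrow j+m$ \label{line:test}
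\STATE \textbf{else} $\rho\leftarrow2\rho$, $j\leftarrow0$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\filter(\cB,\rho,m,\delta')$ (tasks with $|\cB_v|\le1$ are left unchanged)}\label{alg:filter}
\begin{algorithmic}[1]
\STATE $\Gamma\leftarrow\Gamma(\delta')$, $q\leftarrow\Gamma/m$, $\gamma\leftarrow1/\log n$, $g\leftarrow2^{q+5}$, $\alpha\leftarrow g^{-4}$, $T\leftarrow\lceil400\Gamma/(q+5)\rceil$, $w(\cdot)\leftarrow1$
\FOR{$T$ rounds}
\STATE Let $p_v$ be the distribution on $\cB_v$ proportional to $w$
\STATE Let $\lambda$ minimize $J(\lambda):=\sum_v\big(\sum_{x\ne y\in\cB_v}p_v(x)p_v(y)\,(d_\lambda(x,y)/\sqrt\rho)^q\big)^\gamma$ \label{line:design}
\STATE $\sigma\leftarrow d_\lambda/\sqrt\rho$ and $\hat\Delta\leftarrow\measure(\lambda,\rho,g^{-1000})$
\FOR{each task $v$}
\STATE Let $c\in\cB_v$ minimize $r(x):=\min\{r\ge0: p_v\{y:\sigma(x,y)\le r\}>1/2\}$
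\STATE $\lo(x)\leftarrow\hat\Delta(x,c)-\eta\sigma(x,c)$ and $\up(x)\leftarrow\hat\Delta(x,c)+\eta\sigma(x,c)$ for all $x\in\cB_v$
\STATE \emph{Demote} each $x$ with $p_v\{y:\lo(y)>\up(x)\}\ge\alpha$: \ $w(x)\leftarrow w(x)/g$
\STATE \emph{Promote} each other $x$ with $p_v\{y:\up(y)\ge\up(x)\}\le2\alpha$ or $p_v(x)\le\alpha/n$: \ $w(x)\leftarrow g\,w(x)$
\ENDFOR
\ENDFOR
\STATE \textbf{return} the sets $\{x\in\cB_v:w(x)\ge g^{-T/400}\}$
\end{algorithmic}
\end{algorithm}

Define
\[
\Gamma(\delta):=\log n\cdot\log(2V)+\log(1/\delta),
\]
and note that $\Gamma(\delta)\ge\log(nV/\delta)\geq 1$. $\alg$ (Algorithm~\ref{alg:main}) keeps candidate sets whose gaps are at most $\epsilon$, and a guess $\rho$ of the hardness. A stage tries to divide $\epsilon$ by $2^m$. The stride $m$ grows with the number $j$ of scales already passed under the current guess. If the attempt fails, the guess doubles.

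The call $\prune(\lambda,\rho,t)$ is one round of ordinary elimination. It obtains estimates $\hat\Delta(y,x)$ of $F(y)-F(x)$ from $\measure(\lambda,\rho,\delta_s/(n^2V))$, described in Section~\ref{sec:estimator}. It then deletes each $x\in\cB_v$ for which some $y\in\cB_v$ has $\hat\Delta(y,x)>t$. Line~\ref{line:guard} ends the run before the regularization bias can become harmful. The cap $\bar m$ is the least positive integer with
\[
4\rho\,(2^{-\bar m}\epsilon)^2<\frac{\min_{v,\ x\ne y\in\cX_v}\|\phi(x)-\phi(y)\|^2}{\xi+\max_zk(z,z)}.
\]
The right side is at most $\omega(\cB)$ whenever some $|\cB_v|\ge2$. Hence a stage with $m=\bar m$ either ends the run or doubles $\rho$.

The main new component is $\filter$ (Algorithm~\ref{alg:filter}). It passes $m$ scales in $O(m)$ rounds, at a cost that does not depend on $m$. It keeps multiplicative weights on arms \citep{littlestone1994} and minimizes a mixed norm of the confidence widths. The inner exponent $q$ makes $\sum_xw(x)\Delta(x)^q/w(x_{v,*})$ shrink by a factor $2^{\Omega(q+1)}$ in a round of $O(\rho(q+1))$ samples. With $q=\Gamma/m$, passing $m$ scales requires a total shrinkage of only $2^{O(\Gamma)}$.

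The outer exponent $\gamma$ shares the samples among tasks. The right share for task $v$ depends on the unknown weight $p_v(x_{v,*})$. However, $p_v(x_{v,*})^{-\gamma}$ is bounded as long as this weight is at least $1/\mathrm{poly}(n)$. The objective $J$ is a form of $\alpha$-fair allocation \citep{kelly1998,mo2000}, and the center $c$ is the metric median used in robust estimation \citep{hsu2016}.

\subsection{Kernelized Estimator, Communication and Computation}\label{sec:estimator}

\textbf{Kernelized Estimator.}
The call $\measure(\lambda,\rho,\beta)$ takes one round. Let $\kappa:=\ln(4/\beta)$, and call $N:=144\kappa\rho/\eta^2$ the \emph{size} of the round. An arm $z$ with $N\lambda_z\ge1$ is \emph{heavy} and is pulled $\lceil N\lambda_z\rceil$ times. Any other arm is \emph{light} and is pulled once with probability $N\lambda_z$, independently. Let $\bar Y_z$ be the average outcome of $z$, or $0$ if $z$ was not pulled. For a pair $x,y$, put $b_z:=(\phi(x)-\phi(y))^\top A(\lambda)^{-1}\phi(z)$ and
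\begin{equation}\label{eq:est}
\hat\Delta(x,y):=\sum_{z\text{ heavy}}\lambda_zb_z\bar Y_z+\sum_{z\text{ light}}\mathrm{clip}\big(b_z\bar Y_z/N\big),
\end{equation}
where $\mathrm{clip}$ truncates at $\pm d_\lambda(x,y)/\sqrt{N\kappa}$. This combines the averaging of \citet{du2023} with the robust importance weighting of \citet{camilleri2021}, and needs no rounding procedure.

\textbf{Communication and Computation.}
Each agent broadcasts only its averages $\bar Y_z$, so a message has at most $n$ numbers. The quantities $b_z$ and $d_\lambda$ can be computed from $k$ alone \citep[Appendix C.2]{du2023}. Since $d_\lambda(x,y)^{-2}$ is concave in $\lambda$, the function $J$ is a sum of log-convex functions. Thus every design is found by a convex program in at most $nV$ variables.

\subsection{Theoretical Performance of $\alg$}

\begin{theorem}[Fixed-Confidence Upper Bound]\label{thm:ub}
Suppose that $\sqrt{\xi\omega_1}\,\|\theta^*\|\le\dmin/2$. With probability at least $1-\delta$, $\alg$ returns $x_{v,*}$ for all $v\in[V]$, has per-agent sample complexity
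\[
S=O\bigg(\frac{\rho^*}{V}\cdot\min\bigg\{\Big(1+\frac{\log L}{\log K}\Big)\Big(\log n\log(2V)+\log\frac L\delta\Big),\ \ L\log\frac{nVL}{\delta}\bigg\}\bigg),
\]
and uses $O(L\cdot\min\{K,\Gamma(\delta/L)\})$ communication rounds.
\end{theorem}

\textbf{Remark 1.}
Theorem~1 of \citet{du2023} has the same condition on $\xi$, with $\dmin/35.2$ in place of $\dmin/2$. For $K=2$, we keep their order of rounds and their message length, remove the rounding term, and never do worse than their first term. The saving on that term is a factor of order at least $L/(\log(2L)\log\min\{n,2V\})$. For $K=\infty$, the bound is $O(\frac{\rho^*}{V}\Gamma(\delta/L))$, with no gap-dependent multiplier. Neither choice needs to know $\rho^*$ or $L$. Our constants are very large, and we have not tried to optimize them.

\section{Lower Bounds for CoPE-KB}

A \emph{family of hardness $\rho$} is a finite set of instances with common arms, a linear kernel and standard Gaussian noise, such that $|F|\le1$ and $\rho^*(\xi)\le\rho$ for every $\xi>0$. The condition of Theorem~\ref{thm:ub} holds on the whole family once $\xi$ is small enough. In both theorems below, the algorithm may know the family and send messages of any length.

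\begin{theorem}[Cost of Many Tasks]\label{thm:tasks}
Let $n$ be sufficiently large and $2\le V\le2^{n^{1/3}}$. There is a family of some hardness $\rho$, with $L\le n$ on all its instances, for which the following holds. If on each instance, with probability at least $0.9$, an algorithm finds all best arms using at most $VS$ pulls, then
\[
S=\Omega\Big(\frac\rho V\log n\log V\Big).
\]
\end{theorem}

Together with Theorem~\ref{thm:ub} for $K=\infty$, this determines the worst-case overhead.

\begin{corollary}
Let $n$ and $V$ be as in Theorem~\ref{thm:tasks}, and let $\delta=0.1$. Consider all instances with $L\le n$ that satisfy the condition of Theorem~\ref{thm:ub}. The least $Q$ for which some algorithm guarantees $S\le Q\rho^*/V$ on them is $\Theta(\log n\log V)$.
\end{corollary}

\begin{theorem}[Cost of Few Rounds]\label{thm:rounds}
Let $H$ be a sufficiently large power of two, $V=2$, $n=2^{H^2}$ and $\delta=1/n$. There is a family of some hardness $\rho$, with $L\le H^2$ on all its instances, for which the following holds for every integer $K\ge2$. Suppose that on each instance, with probability at least $1-\delta$, an algorithm finds both best arms using at most $2S$ pulls and at most $KL$ rounds, where $L$ refers to that instance. Then
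\[
S=\Omega\bigg(\rho\,\Big(1+\frac{\log H}{\log(K\log H)}\Big)\log\frac1\delta\bigg).
\]
\end{theorem}

\textbf{Remark 2.}
On this family, Theorem~\ref{thm:ub} gives $S=O(\rho(1+\log H/\log K)\log\delta^{-1})$. The two bounds match for $K\ge\log H$, and always agree up to a factor $\log\log H$.

\section{Conclusion}

We improved the fixed-confidence guarantee for CoPE-KB and separated two sources of overhead over the oracle. Many tasks cost a factor $\Theta(\log n\log V)$. A limit of $O(\log\dmin^{-1})$ rounds costs a factor $\log\log\dmin^{-1}$, up to one further iterated logarithm. Our lower bounds establish these costs on different families. It remains open whether they multiply, as they do in Theorem~\ref{thm:ub}, and whether the last iterated logarithm can be removed.

\appendix

\section{Proofs for the Upper Bound}

Call a guess $\rho$ \emph{safe} if $\sqrt{\rho\xi}\,\|\theta^*\|\le\eta/2$. By the triangle inequality,
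\begin{equation}\label{eq:tri}
d_{\lambda^*}(x,y)\le\sqrt{\rho^*}\,(\Delta(x)+\Delta(y))\qquad\text{for all }x,y\in\cX_v,\ v\in[V].
\end{equation}

\subsection{Concentration of the Estimator}

\begin{lemma}\label{lem:conc}
Fix a pair $x,y$ in a call $\measure(\lambda,\rho,\beta)$. With probability at least $1-\beta$,
\[
\big|\hat\Delta(x,y)-(F(x)-F(y))\big|\le\Big(\frac{\eta}{2\sqrt\rho}+\sqrt\xi\,\|\theta^*\|\Big)d_\lambda(x,y).
\]
If $\rho$ is safe, the right side is at most $\eta\, d_\lambda(x,y)/\sqrt\rho$.
\end{lemma}

\begin{proof}
Write $A=A(\lambda)$, $\psi=\phi(x)-\phi(y)$, $d=d_\lambda(x,y)$ and $E=d\sqrt{\kappa/N}$. We may assume $d>0$. Since $\sum_z\lambda_z\phi(z)\phi(z)^\top=A-\xi I$,
\[
\sum_z\lambda_zb_z^2\le d^2,\qquad\Big|\sum_z\lambda_zb_zF(z)-\psi^\top\theta^*\Big|=\xi|\psi^\top A^{-1}\theta^*|\le\sqrt\xi\,\|\theta^*\|\,d.
\]
The heavy sum in Eq.~\eqref{eq:est} is sub-Gaussian with variance proxy $d^2/N$. It is therefore within $\sqrt2E$ of its mean with probability at least $1-2e^{-\kappa}$.

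For light $z$, the variables $X_z=b_z\bar Y_z/N$ are independent, $\ex X_z=\lambda_zb_zF(z)$, and $\sum_z\ex X_z^2\le2d^2/N$. Clipping at $t=d/\sqrt{N\kappa}$ changes $X_z$ by at most $X_z^2/(4t)$, so it changes the mean of the sum by at most $E/2$. By Bernstein's inequality, with probability at least $1-2e^{-\kappa}$ the clipped sum is within $\sqrt{4d^2\kappa/N}+\frac43t\kappa=\frac{10}3E$ of its mean. These three errors add up to less than $6E=\eta d/(2\sqrt\rho)$.
\end{proof}

\subsection{Analysis of $\filter$}

In this subsection $\rho$ is safe, $x_{v,*}\in\cB_v$ for every $v$, and we consider only tasks with $|\cB_v|\ge2$. Fix one round and condition on the past. We drop the index $v$ when the task is clear, and a prime marks a value after the update. Define
\[
D:=\sum_xp(x)\Delta(x)^q>0,\qquad \Phi:=\frac{D}{p(x_*)}=\sum_x\frac{w(x)}{w(x_*)}\Delta(x)^q .
\]
The quality of the design for a task is measured by the number $z>0$ given by
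\begin{equation}\label{eq:z}
G:=\sum_{x\ne y}p(x)p(y)\frac{\sigma(x,y)^{q+2}}{(\Delta(x)+\Delta(y))^2}=z^{q+2}\,2^{q+1}D .
\end{equation}
We first show that $z$ is bounded for most tasks, and then that $\Phi$ shrinks when $z$ is bounded.

\begin{lemma}\label{lem:design}
If $\rho\ge\rho^*$, then $\sum_vz_v^{2+q\gamma}D_v^\gamma\le\sum_vD_v^\gamma$.
\end{lemma}

\begin{proof}
Let $s_{xy}=\Delta(x)+\Delta(y)$ and $\Psi_v=\sum_{x\neq y}p_v(x)p_v(y)\sigma(x,y)^q$, so that $J(\lambda)=\sum_v\Psi_v^\gamma$. Since $s_{xy}^q\le2^q(\Delta(x)^q+\Delta(y)^q)$, we have $\sum_{x\ne y}p_v(x)p_v(y)s_{xy}^q\le2^{q+1}D_v$. By Eq.~\eqref{eq:tri},
\[
J(\lambda)\le J(\lambda^*)\le\sum_v(2^{q+1}D_v)^\gamma .
\]
The function $d_\lambda(x,y)^{-2}=\min\{h^\top A(\lambda)h:h^\top(\phi(x)-\phi(y))=1\}$ is concave in $\lambda$. Hence, for $t\in[0,1]$,
\[
J(\lambda)\le J((1-t)\lambda+t\lambda^*)\le\sum_v\bigg(\sum_{x\ne y}p_v(x)p_v(y)\,\sigma(x,y)^q\Big(1-t+t\,\frac{\sigma(x,y)^2}{s_{xy}^2}\Big)^{-q/2}\bigg)^\gamma .
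\]
Equality holds at $t=0$, so the right side has a nonnegative derivative there. This means $\sum_v\Psi_v^{\gamma-1}G_v\le J(\lambda)$.

H\"older's inequality gives $\Psi_v\le G_v^{q/(q+2)}(2^{q+1}D_v)^{2/(q+2)}=z_v^q\,2^{q+1}D_v$. As $\gamma\le1$, it follows that $\Psi_v^{\gamma-1}G_v\ge z_v^{2+q\gamma}(2^{q+1}D_v)^\gamma$. Sum over $v$ and use the two bounds involving $J(\lambda)$.
\end{proof}

For a task, choose $a_0\geq 0$ with $p\{\Delta\le a_0\}\ge3/4$ and $p\{\Delta\ge a_0\}\ge1/4$. Set
\[
a:=\max\{a_0,(D/2)^{1/q}\},\qquad\bar\Delta(x):=\max\{\Delta(x),a\},\qquad\nu(x):=p(x)\bar\Delta(x)^q/D .
\]
Then $D/2\le a^q\le4D$. Thus the measure $\nu$ has total mass at most $5$, and $\nu\ge p/2$. The \emph{share} of a set of arms is the sum of $p(x)\Delta(x)^q/D$ over that set. It is at most the $\nu$-mass of the set.

Call $x$ \emph{wrong} if $F(x)-F(c)\notin[\lo(x),\up(x)]$. Call the task \emph{lucky} if $x_*$ is not wrong and the wrong arms have $\nu$-mass at most $g^{-5}/2$. Note also that the promoted arms always have $p$-mass at most $3\alpha$. Indeed, those promoted by the first criterion have mass at most $2\alpha$, as one sees by applying it to the one with the least $\up$. Those promoted by the second have mass at most $\alpha$.

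\begin{lemma}\label{lem:one}
For each task the following hold.
\begin{enumerate}
\item[(i)] The task is unlucky with probability at most $g^{-994}$.
\item[(ii)] If it is lucky, then $x_*$ is not demoted.
\item[(iii)] If it is lucky and $z\le2^{33}$, then $\Phi'\le g^{-1/20}\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:conc} and Markov's inequality, the probability in (i) is at most $(1+10g^5)g^{-1000}\le g^{-994}$, since $g\ge32$.

A common shift of all intervals does not affect the update. We shift them so that the interval of every arm $x$ that is not wrong contains $-\Delta(x)$. In a lucky task, $\up(x_*)\ge0$, and only wrong arms can have $\lo(y)>0$. Their $p$-mass is at most $g^{-5}<\alpha$, which proves (ii). We prove (iii) in three steps.

\emph{Step 1: most intervals are short.} Two balls of mass above $1/2$ intersect, so $\sigma(x,c)\le r(x)+r(c)\le2r(x)$. If $r(x)>0$, the arms $y$ with $\sigma(x,y)\ge r(x)$ and $\Delta(y)\le a$ have mass at least $1/4$ and differ from $x$. Therefore
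\[
G\ge\frac14\sum_xp(x)\frac{(\sigma(x,c)/2)^{q+2}}{(2\bar\Delta(x))^2},
\qquad\text{that is,}\qquad
\sum_x\nu(x)\Big(\frac{\sigma(x,c)}{\bar\Delta(x)}\Big)^{q+2}\le8(4z)^{q+2}.
\]
Hence the arms whose interval is longer than $\bar\Delta(x)/32$ have $\nu$-mass at most $8(256\eta z)^{q+2}\le2^{-16q-29}\le g^{-5}/2$. Call an arm \emph{good} if it is not wrong and its interval has length at most $\bar\Delta(x)/32$. The arms that are not good have share at most $g^{-5}$ and $p$-mass less than $\alpha$.

\emph{Step 2: promoted arms have a small share.} The good arms $y$ with $\Delta(y)\le a$ have mass at least $3/4-\alpha\ge\alpha$ and satisfy $\lo(y)\ge-\frac{33}{32}a$. A good arm $x$ with $\Delta(x)>2a$ has $\up(x)<-\frac{62}{32}a$, so it is demoted. Consequently, the arms that are promoted or not good have total share at most
\begin{equation}\label{eq:exc}
g^{-5}+3\alpha(2a)^q/D\le g^{-5}+12\cdot2^qg^{-4}\le g^{-3}.
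\end{equation}
If $x_*$ is promoted, this gives $\Phi'/\Phi\le g^{-1}+g^{-3}\le g^{-1/20}$, as required.

\emph{Step 3: the case where $x_*$ is not promoted.} By (ii), $w(x_*)$ is then unchanged, and the arms with $\up(y)\ge\up(x_*)\ge0$ have mass above $2\alpha$. The good ones among them have mass above $\alpha$. Each such $y$ has $\Delta(y)\le\bar\Delta(y)/32$, hence $\bar\Delta(y)=a$ and $\lo(y)\ge-a/32$. Every good $x$ with $\Delta(x)>a/16$ has $\up(x)\le-\Delta(x)+\bar\Delta(x)/32<-a/32$, so it is demoted.

We claim that the arms with $\Delta(x)\le a/16$ have share at most $\frac342^{-q}$. Put $t=16^{-q}$. If $a^q=D/2$, their share is at most $t/2$. Otherwise $a=a_0$. They then contribute at most $\frac34ta^q$ to $D$, while the other arms contribute at least $\frac14a^q$. Their share is thus at most $3t/(1+3t)\le\frac34t^{1/4}$, by the AM--GM inequality. This proves the claim. With Eq.~\eqref{eq:exc}, we conclude that
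\[
\Phi'/\Phi\le g^{-1}+\tfrac342^{-q}+g\cdot g^{-3}\le0.79\cdot2^{-q}\le g^{-1/20}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:filter}
Suppose that $\rho$ is safe, that $x_{v,*}\in\cB_v$ for all $v$, and that all arms in $\cB$ have gap at most $\epsilon$. With probability at least $1-\delta'$, $\filter(\cB,\rho,m,\delta')$ keeps every $x_{v,*}$ and, if $\rho\ge\rho^*$, keeps only arms of gap at most $2^{-m}\epsilon$. It always uses $O(\min\{m,\Gamma\})$ rounds of total size $O(\rho\Gamma)$, where $\Gamma=\Gamma(\delta')$.
\end{lemma}

\begin{proof}
We have $T\le\min\{400m,81\Gamma\}$. Each round has size $O(\rho(q+5))$ and $q\le\Gamma$, which gives the last claim.

\emph{A potential for one task.} In each round, the total weight of a task grows by a factor of at most $1+3\alpha g=1+3g^{-3}\le2$. Let $p_*=p(x_*)$, $\tau=\alpha/(2n)$ and
\[
\Pi:=\Phi\cdot\max\{1,\tau/p_*\}\ge D.
\]
Always $\Phi'\le g^2\Phi$ and $p_*'\ge p_*/(2g)$, so $\Pi'\le g^4\Pi$. Call a task \emph{buried} if $p_*\le\tau/g$. A task that is not buried has $\Pi\le g^2D/\tau=2ng^6D$.

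Consider a lucky task. If $p_*>\alpha/n$, then $p_*'\geq p_*/2>\tau$. If $p_*\le\alpha/n$, then $x_*$ is promoted, so $p_*'\ge gp_*/2$ and $\Phi'\le\Phi$. In both cases the second factor of $\Pi$ does not grow. For a buried task we get $\Pi'\le(2/g)\Pi$. Together with Lemma~\ref{lem:one}(iii), this shows that
\begin{equation}\label{eq:drop}
\Pi'\le g^{-1/20}\Pi\quad\text{for every lucky task that is buried or has }z\le2^{33}.
\end{equation}

\emph{A potential for all tasks.} Assume $\rho\ge\rho^*$ in this step. Let $P=\sum_v\Pi_v^\gamma$ and $\zeta=g^\gamma\in(1,g]$, and give task $v$ the weight $\Pi_v^\gamma/P$. By Lemma~\ref{lem:design}, the tasks that are not buried and have $z_v>2^{33}$ have total weight at most
\[
(2ng^6)^\gamma\,2^{-33(2+q\gamma)}\le4\zeta^6\cdot2^{-11}\zeta^{-11}\le\zeta^{-5}/400 .
\]
Here we used $(2n)^\gamma\le4$ and $\zeta^{11}\le2^{55+11q\gamma}$. Call the round \emph{bad} if the unlucky tasks have weight above $\zeta^{-5}/400$. By Markov's inequality, this has probability at most $400\zeta^5g^{-994}\le g^{-987}$. In a bad round, $P'\le\zeta^4P$. In any other round, the tasks not covered by Eq.~\eqref{eq:drop} have weight $f\le\zeta^{-5}/200$, and
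\[
\frac{P'}P\le\zeta^{-1/20}\big(1+f(\zeta^5-1)\big)\le\zeta^{-1/20}\Big(1+\frac{5\ln\zeta}{200}\Big)\le\zeta^{-1/40}.
\]

\emph{Conclusion.} If each of $T$ events has probability at most $g^{-987}$ given the past, then more than $T/400$ of them occur with probability at most $2^Tg^{-987T/400}\le g^{-T}$. Also $g^{T/400}\ge2^\Gamma\geq 2V/\delta'$. So with probability at least $1-(V+1)g^{-T}\ge1-\delta'$, each task is unlucky at most $T/400$ times and, if $\rho\ge\rho^*$, at most $T/400$ rounds are bad. On this event, the final weight of each best arm satisfies
\[
g^{-T/400}\le w(x_*)\le n(1+3g^{-3})^T\le2^\Gamma g^{T/400}.
\]
In particular, $x_*$ is kept.

Now let $\rho\ge\rho^*$. Initially $P\le V(n\epsilon^q)^\gamma$, and over the $T$ rounds $P$ is multiplied by at most $\zeta^{-T/80}$. At the end, every task therefore has
\[
\Phi\le P^{1/\gamma}\le V^{\log n}\,n\,\epsilon^qg^{-T/80}\le2^\Gamma\epsilon^qg^{-T/80}.
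\]
If $\Delta(x)>2^{-m}\epsilon$, then $\Delta(x)^q>2^{-\Gamma}\epsilon^q$. Hence $w(x)\le w(x_*)\Phi/\Delta(x)^q<2^{3\Gamma}g^{-4T/400}\le g^{-T/400}$, and $x$ is discarded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ub}}

By Eq.~\eqref{eq:tri}, we have $\omega(\cB)\le4\rho^*\epsilon^2$ whenever all gaps in $\cB$ are at most $\epsilon$. Taking $\epsilon=2$, and using the design $\lambda_1$ in the definition of $\rho^*$, we get
\begin{equation}\label{eq:range}
\omega_1/16\le\rho^*\le\omega_1/\dmin^2 .
\end{equation}
We work on the event that the bound of Lemma~\ref{lem:conc} holds for all pairs in every call of $\prune$, and that Lemma~\ref{lem:filter} succeeds in every call of $\filter$ that meets its hypotheses. This event fails with probability at most $3\sum_s\delta_s\le3\delta/4$.

\emph{Correctness.} We show by induction that at the start of each stage, $x_{v,*}\in\cB_v$ for all $v$ and all gaps in $\cB$ are at most $\epsilon$.

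In Line~\ref{line:guard}, with $t=\frac\eta4\sqrt{\omega_1/\rho}$, each estimate has error at most $t+\dmin/2$. So no best arm is deleted. If $\rho$ is not safe, then $t<\frac12\sqrt{\xi\omega_1}\|\theta^*\|\le\dmin/4$. Every suboptimal $x$ then has $\hat\Delta(x_{v,*},x)\ge\dmin/2-t>t$, and the algorithm stops with the right answer. Thus the rest of a stage runs only with a safe $\rho$.

By Lemma~\ref{lem:filter}, $\filter$ keeps the best arms. If the test in Line~\ref{line:test} passes, the estimates there have error at most $2\eta\epsilon'\le\epsilon'/4$. The best arms then survive, and all survivors have gap at most $\epsilon'$. This completes the induction.

\emph{Communication rounds.} If $\rho\ge4\rho^*$, the test passes. Indeed, the gaps at that point are at most $2\epsilon'$, either because $m=1$ or by Lemma~\ref{lem:filter}. Hence $\rho<8\rho^*$ throughout.

Call a maximal run of stages with the same $\rho$ an \emph{epoch}. By Eq.~\eqref{eq:range}, there are at most $2L+4$ epochs, and their guesses sum to at most $16\rho^*$. Consider any finite initial part of the run, and let $j_e$ be the value of $j$ at the start of the last stage of epoch $e$. A stage starts only if some suboptimal arm remains, which forces $\epsilon\ge\dmin$. Therefore $\sum_ej_e\le L$.

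Epoch $e$ has at most $j_e+1$ stages, so the algorithm stops within $7L$ stages. For finite $K$, the strides in epoch $e$ sum to at most $(K+1)j_e+1$. Write $\Gamma_s=\Gamma(\delta_s)=O(\Gamma(\delta/L))$. Stage $s$ takes $O(\min\{m,\Gamma_s\})$ rounds, which gives the stated bound.

\emph{Total size of the rounds.} Write $\Lambda_s=\log(nV/\delta_s)\le\Gamma_s$. A stage has size $O(\rho\Lambda_s)$ without $\filter$ and $O(\rho\Gamma_s)$ with it. Fix an epoch.

Let $s$ be its last stage without $\filter$, and let $j$ be the counter at the start of that stage. The epoch has at most $j+1$ such stages, and $(j+1)\Lambda_s\le2\Gamma_s$ by Line~\ref{line:plain}. A stage with $\filter$ has $j\ge1$, and multiplies $j$ by $K+1$ unless it ends the epoch. So there are at most $1+\log L/\log K$ stages with $\filter$. The epoch thus has size $O(\rho(1+\log L/\log K)\Gamma(\delta/L))$.

On the other hand, a stage with $\filter$ has $\Gamma_s\le j\Lambda_s$, and these values of $j$ sum to at most $2L$. So the epoch also has size $O(\rho L\log(nVL/\delta))$. Summing over epochs replaces $\rho$ by $16\rho^*$ in both bounds.

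\emph{From sizes to pulls.} A round of size $N$ makes at most $2N$ heavy pulls. Its number $Z$ of light pulls satisfies $\ex[e^{Z-2N}\mid\text{past}]\le1$. By Ville's inequality, with probability at least $1-\delta/4$ the number of pulls never exceeds four times the total size so far plus $\ln(4/\delta)$.

The last term is absorbed because $\rho^*\ge3/4$. To see this, take a suboptimal $x\in\cX_v$. The Cauchy--Schwarz inequality and Eq.~\eqref{eq:range} give
\[
1\le\frac{d_{\lambda^*}(x_{v,*},x)^2}{\Delta(x)^2}\,\|\theta^*\|_{A(\lambda^*)}^2\le\rho^*(\xi\|\theta^*\|^2+1)\le\frac14+\rho^* .
\]
Dividing the number of pulls by $V$ completes the proof. \qed

\section{Proofs for the Lower Bounds}

In both constructions the feature space is Euclidean and is divided into blocks. We write $[u]_a$ for the vector that equals $u$ in block $a$ and zero elsewhere, and $\mathbf 1_i$ for the $i$-th unit vector of a block. \emph{Probe} arms are informative but clearly suboptimal. \emph{Target} arms compete to be best but reveal almost nothing.

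\subsection{Proof of Theorem~\ref{thm:tasks}}

We hide a path in a binary tree, in the spirit of lower bounds for online set cover \citep{alon2009}. The oracle measures all nodes of the path at once. A learner must find the $\log V$ turns one after another, and each turn is hidden in a codeword of length about $\log n$.

\emph{Construction.} Let $h=\lfloor\log V\rfloor$, $d=20\lfloor(\log n)/20\rfloor$, $b=2^{-h}/(40n)$ and $M=d/(32000b^2)$. Take $\cC_0,\cC_1\subset\{\pm1\}^d$ from Lemma~\ref{lem:code}. The space has unit coordinates $e_0,e_1$ and a block $\R^d$ for each binary string $a$ of length less than $h$. An instance chooses $c_a\in\cC_0\cup\cC_1$ for each $a$, and sets
\[
\theta^*=\tfrac12e_0+be_1+b\sum_a[c_a]_a .
\]
Every agent has the arms $e_0$ and $e_1$. We label $2^h$ of the agents by the leaves $v\in\{0,1\}^h$, and write $v_{<\ell}$ for the first $\ell-1$ bits of $v$. Agent $v$ also has
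\begin{itemize}
\item the targets $x_{\ell,c}=e_0+b^\ell([c/d]_{v_{<\ell}}-0.9e_1)$, for $\ell\in[h]$ and $c\in\cC_{1-v_\ell}$;
\item the probes $\sum_{\ell\le h}s_\ell[\mathbf 1_i]_{v_{<\ell}}$, for $i\in[d]$ and each row $s$ of a fixed Hadamard matrix of order in $[h,2h]$.
\end{itemize}
An agent has at most $2+h2^{d/2}+2hd\le n$ arms. Define the true leaf $v^*$ recursively, by letting $v^*_\ell$ be the class ($0$ or $1$) of the codeword at $v^*_{<\ell}$.

\emph{Gaps.} The target $x_{\ell,c}$ of agent $v$ has mean $\frac12+b^{\ell+1}/10$ if $c=c_{v_{<\ell}}$, and mean at most $\frac12-b^{\ell+1}/10$ otherwise. So the best arm of $v^*$ is $e_0$. If $v$ first differs from $v^*$ in bit $\ell_0$, its best arm is the matching target of level $\ell_0$. Put $\ell_0=\infty$ for $v^*$, and regard $e_0$ as a target of level $\infty$. A suboptimal target of level $\ell$ then has gap at least $b^{1+\min\{\ell,\ell_0\}}/20$. The probes and $e_1$ have gap at least $1/4$. Thus $L=O(h(h+\log n))$, which is at most $n$.

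\emph{Hardness.} Let $\lambda$ put mass $1/4$ on each of $e_0$, $e_1$, a uniform probe of $v^*$, and a uniform probe of a uniform leaf. Then $A(\lambda)$ is diagonal. Its entries are at least $1/4$ at $e_0$ and $e_1$, at least $1/(4d)$ on the blocks of the true path, and at least $2^{-h}/(4d)$ elsewhere. Hence $\|x_{\ell,c}-e_0\|_{A(\lambda)^{-1}}$ is at most $4b^\ell$ for $\ell\le\ell_0$, and at most $4\cdot2^{h/2}b^\ell\le4b^{\ell_0}$ for $\ell>\ell_0$. Each target is therefore within distance $8b^{\min\{\ell,\ell_0\}}$ of the best arm. A probe has squared norm at most $4dh2^h\le b^{-2}$, while $e_1$ and the best arms have norm $O(1)$. So the family has hardness $\rho=O(b^{-2})$.

\emph{Lower bound.} Let $N=VS$. We may assume that $N\le hM$, that the algorithm is centralized, and that it stops after at most $N$ pulls. Replace the mean of every target by $1/2$ when generating rewards. Each mean moves by at most $2b^2$. By Pinsker's inequality, the probability of a wrong output stays below $0.1+b^2\sqrt N\le1/8$.

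Draw all $c_a$ independently and uniformly. Let $W_\ell$ count the pulls of probes whose leaf first differs from $v^*$ in bit $\ell$. Then $\sum_\ell W_\ell\le N$. Fix $\ell$, and condition on $a=v^*_{<\ell}$ and on all codewords except $c_a$. Then $c_a$ is still uniform. Pulling a probe through $a$ amounts to drawing one sample from $\mathcal N(bc_a(i),1)$ for some $i$. All other pulls can be simulated without $c_a$.

We guess the class of $c_a$ as follows. Run the algorithm until it has pulled $M$ probes through $a$, and name a child of $a$ through which at least half of them pass. If the algorithm stops earlier, name the $\ell$-th bit of a leaf whose agent outputs $e_0$ (or $0$ if there is none). By Lemma~\ref{lem:code}, this guess is wrong with probability at least $1/4$. A wrong guess means that $W_\ell\ge M/2$ or that the algorithm errs. Hence $\Pr[W_\ell\ge M/2]\ge1/8$, and
\[
N\ge\sum_{\ell=1}^h\ex W_\ell\ge hM/16=\Omega(\rho\log n\log V).
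\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:rounds}}

We embed two-player pointer chasing \citep{nisan1993}. The agents can follow only one pointer per round. The chain might end at any step, in which case $L$ is small and they must stop soon. So they have to pay for a high-confidence test again and again.

\emph{Construction.} Let $W=H^{12}$ and $b=W^{-2}$, and let $u_0,\dots,u_{W-1}$ be the rows of a Hadamard matrix of order $W$. The space has a coordinate $e_0$ and a block $\R^W$ for each node $(\ell,a)\in[H]\times[W-1]$. An instance chooses pointers $\pi(\ell,a)\in\{0,\dots,W-1\}$, and sets
\[
\theta^*=\tfrac12e_0+b\sum_{\ell,a}[u_{\pi(\ell,a)}]_{\ell,a}.
\]
A \emph{route} of length $j\in[H]$ is a sequence $a_1=1$, $a_2,\dots,a_j\in[W-1]$, $a_{j+1}\in\{0,\dots,W-1\}$, with $a_{j+1}=0$ if $j<H$. No route is a proper prefix of another. The true route is the one with $a_{\ell+1}=\pi(\ell,a_\ell)$ for all $\ell$.

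For each route, agent $1$ has the target $e_0+\sum_{\ell\le j}W^{-\ell}[u_{a_{\ell+1}}/W]_{\ell,a_\ell}$. It also has all probes $\sum_{\ell\text{ odd}}s_\ell[\mathbf 1_i]_{\ell,a_\ell}$, with $s_\ell\in\{\pm1\}$, $a_\ell\in[W-1]$ and $i\in[W]$. Agent $2$ has $e_0$ and the corresponding probes for even $\ell$. Each agent has at most $W^H+W(2W)^H\le n$ arms.

\emph{Gaps and hardness.} A target has mean $\frac12+b\sum_{\ell}W^{-\ell}\,\mathbb I\{a_{\ell+1}=\pi(\ell,a_\ell)\}$. So the true route is best for agent $1$, and a route that first leaves it at step $\ell$ has gap at least $bW^{-\ell}/2$. Probes have gap at least $1/4$. If the true route has length $j$, then $L\le40j\log H\le H^2$.

Let $\lambda$ put mass $1/5$ on $e_0$. For each agent, put mass $1/5$ uniformly on all its probes, and mass $1/5$ uniformly on its probes along a fixed node sequence that extends the true route. Then $A(\lambda)$ is diagonal, with entries at least $1/(5W)$ on the blocks of the true route and at least $1/(5W^2)$ elsewhere. A route that first leaves at step $\ell$ is within distance $2\sqrt5\,W^{-\ell}+4\sqrt{5W}\,W^{-\ell-1}=O(W^{-\ell})$ of the best arm. A probe has squared norm at most $5HW^2\le b^{-2}$, and the best arms have norm $O(1)$. So the family has hardness $\rho=O(b^{-2})$.

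\emph{Setup.} Let $N=2S$. We may assume $N\le H^3/b^2$, since otherwise the claim holds. We may also assume that each agent stops sampling after $N$ pulls. The communication rounds divide the run into phases of local sampling. Draw all pointers independently and uniformly from $[W-1]$, and let $a_1,a_2,\dots$ be the true route. Let $X_\ell$ count the probes through $(\ell,a_\ell)$ pulled before phase $\ell$, so that $X_1=0$.

\emph{Step 1: node $(\ell,a_\ell)$ is rarely probed before phase $\ell$.} Let $\tau=H^{-6}/b^2$. We claim that
\begin{equation}\label{eq:chase}
\Pr[X_\ell\le\tau,\ X_{\ell+1}>\tau]\le3H^{-3}\qquad\text{for }\ell<H.
\end{equation}
Condition on $a_\ell$ and on all pointers except $\pi(\ell,a_\ell)=a_{\ell+1}$. Record phases $1,\dots,\ell-1$ of both agents, and phase $\ell$ of the agent who probes layer $\ell+1$. Abort just before the $(\tau+1)$-st probe through $(\ell,a_\ell)$. The agent recorded in phase $\ell$ has no probes through layer $\ell$, so we abort exactly when $X_\ell>\tau$. Thus the record and $a_{\ell+1}$ determine the event in Eq.~\eqref{eq:chase}.

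Compare this with the experiment in which rewards are generated with block $(\ell,a_\ell)$ of $\theta^*$ set to zero. Probes through that node change their means by $b$, and targets by at most $b/W$. The KL divergence between the experiments is at most $\tau b^2/2+Nb^2/(2W^2)\le H^{-6}$, so their total variation distance is at most $H^{-3}$. In the second experiment, $a_{\ell+1}$ is uniform and independent of the record. By Markov's inequality, the event has probability at most $N/((W-1)\tau)\le2H^{-3}$ there. This proves Eq.~\eqref{eq:chase}.

It follows that $\Pr[X_\ell>\tau]\le3H^{-2}$ for all $\ell\le H$, and so $\ex X_\ell\le\tau+3H^{-2}N\le4H/b^2$.

\emph{Step 2: it is often probed by phase $R_\ell:=41K\ell\log H$.} Fix nonzero pointers, and let $Y_\ell$ count the probes through $(\ell,a_\ell)$ in the first $R_\ell$ phases. Consider the instance obtained by setting $\pi(\ell,a_\ell)=0$. Its true route has length $\ell$, so $KL+1\le R_\ell$ there. The event that agent $1$ outputs this route within $R_\ell$ phases has probability at least $1-\delta$ on the new instance and at most $\delta$ on the original one. By Eq.~\eqref{eq:com},
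\[
2b^2\,\ex Y_\ell+\frac{Nb^2}{2W^2}\ge\ln\frac1{2.4\delta}.
\]
Hence $\ex Y_\ell\ge H^2/(4b^2)$, and this remains true after averaging over the pointers.

\emph{Step 3: disjoint windows.} By Steps 1 and 2, phases $\ell,\dots,R_\ell$ contain at least $H^2/(5b^2)$ pulls in expectation. These windows are disjoint for $\ell=(42K\log H)^i\le H$, $i=0,1,\dots$. Therefore
\[
2N\ge\frac{H^2}{5b^2}\Big(1+\Big\lfloor\frac{\log H}{\log(42K\log H)}\Big\rfloor\Big).
\]
Since $H^2=\log(1/\delta)$ and $\rho=O(b^{-2})$, the theorem follows. \qed

\section{Technical Tools}

We use the standard change of measure \citep[Lemma 1]{kaufmann2016}. Consider two unit-variance Gaussian bandits with means $\mu$ and $\mu'$, and a stopped run in which arm $x$ is pulled $N_x$ times. The KL divergence between the two laws of the run is $\frac12\sum_x\ex_\mu[N_x](\mu_x-\mu'_x)^2$. If some event has probability at most $\delta$ under $\mu$ and at least $1-\delta$ under $\mu'$, then
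\begin{equation}\label{eq:com}
\frac12\sum_x\ex_\mu[N_x](\mu_x-\mu'_x)^2\ge\ln\frac1{2.4\delta}.
\end{equation}

The next lemma is a noisy form of secret sharing by linear codes \citep{massey1993}.

\begin{lemma}\label{lem:code}
For every sufficiently large multiple $d$ of $20$, there are disjoint sets $\cC_0,\cC_1\subset\{\pm1\}^d$, each of size $2^{d/2}$, with the following properties.
\begin{enumerate}
\item[(i)] Distinct $c,c'\in\cC_0\cup\cC_1$ satisfy $c^\top c'\le0.8d$.
\item[(ii)] Let $b>0$ be such that $t=1/(1600b^2)$ is an integer, and let $c$ be uniform on $\cC_0\cup\cC_1$. Any procedure that adaptively draws at most $td/20$ samples from the laws $\mathcal N(bc(i),1)$, $i\in[d]$, guesses the class of $c$ wrongly with probability at least $1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose uniformly random subspaces $C_0\subset C\subset\mathbb F_2^d$ of dimensions $d/2$ and $d/2+1$. There are at most $2^{0.47d}$ words of weight at most $d/10$. Each nonzero word lies in $C\cup C_0^\perp$ with probability at most $3\cdot2^{-d/2}$. So for some choice, both $C$ and $C_0^\perp$ have minimum distance above $d/10$. Let $\cC_0$ and $\cC_1$ be the two cosets of $C_0$ in $C$, written with signs. The distance of $C$ gives (i). The distance of $C_0^\perp$ implies that, within either class, any $d/10$ coordinates are independent uniform signs.

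For (ii), consider the first $t$ samples of coordinate $i$. By Pinsker's inequality, their two possible laws have total variation distance $p\le b\sqrt t=1/40$. We can therefore write these laws as $(1-p)Q+pQ_{c(i)}$, where $Q$ does not depend on $c(i)$. Let $I$ be the set of coordinates that use the second component. It is independent of $c$, and $|I|\le d/20$ with probability at least $1/2$.

Given such an $I$, we can simulate the procedure by reading $c(i)$ for $i\in I$, and also whenever a coordinate is sampled for the $(t+1)$-st time. This reads at most $d/10$ coordinates. The values read, and hence the guess, have the same law in both classes. The guess is thus wrong with conditional probability $1/2$, which proves (ii).
\end{proof}

\end{document}
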